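# THE MAXIMAL ORDER OF MODELS WITH MEMORY FOR ANALYTIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fractional and tensor models try to improve on Newton's method by reusing old data. We ask how much any model can gain in this way. A method may evaluate $F:R^n\to R^n$ and its derivatives up to order $s\ge1$ at one point per step, and may keep all the results. We prove that, on analytic systems with a regular zero, no deterministic method has R-order above the root of $(s+1)\sum_{d\ge0}t^{-\binom{n+d}{n}}=1$. A local method based on a Hermite model comes within $2(s+1)^{2-(n+1)(n+2)/2}$ of this bound.

For two equations we determine the best possible error up to a constant factor, for every $s$ and every length of memory. This result assumes that the old points are in general position and that their errors decrease faster than with the power $s+1$. With Newton's data and growing memory, the exact maximal order in this setting tends to $2.37978\ldots$, while no deterministic method exceeds $2.38008$. The exact maximal order of unrestricted methods remains open for $n\ge2$.

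**Key words:** *nonlinear equations, methods with memory, maximal order, Hermite model, fractional model*

**Mathematics Subject Classification:** *65H10, 65Y20, 41A63*

## 1 Introduction

We study the local solution of the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is real analytic. The zero $x^*$ is assumed to be regular, that is, the Jacobian $J(x^*)$ is nonsingular.

Newton's method uses the linear model $F_k+J_kp$ and discards all earlier data. Zeng and Ni [14] replace it by the fractional model

$$F_k+\frac{J_kp}{1-a_k^Tp},$$

and choose $a_k$ so that the model reproduces one component of $F(x_{k-1})$. They suggest that this gives a better approximation, but the order in their convergence theorem is still two. Tensor models [9] and secant updates of higher derivatives [11] also draw on old data. This raises the question of how much the old data are worth, whatever the form of the model.

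Fix $s\ge1$. An *$s$-method* chooses $x_k$ by any deterministic rule from $x_0$ and the derivatives of $F$ of orders $0,\dots,s$ at $x_0,\dots,x_{k-1}$. Memory and arithmetic are not restricted. Newton's data correspond to $s=1$.

As in [1], we require local convergence for all systems near a given one. A method *has order at least $t$* if, for every analytic $F_0$ with a regular zero,

$$\liminf_{k\to\infty}\big(-\log\|x_k-x^*\|\big)^{1/k}\ge t$$

whenever $x_0$ is close enough to that zero and $F$ is close enough to $F_0$ on a given complex ball around it. Let $\rho^*(n,s)$ be the supremum of the orders of all $s$-methods.

For one equation the answer is classical. Interpolatory methods approach the order $s+2$ (Traub [10]), and Brent, Winograd and Wolfe [1] proved that $\rho^*(1,s)=s+2$. For systems, Woźniakowski [12, 13] showed that memory does not raise the guaranteed order of a stationary iteration unless the position of the old points is restricted. The recent order bounds of Colbrook [3] and Castro Marín [2] concern methods without memory. We know of no published counterpart for systems of the theorem in [1].

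Throughout, put

$$m=s+1,\qquad N_d=\binom{n+d}{n}.$$

Let $\underline\rho$ and $\overline\rho$ be the roots greater than $m$ of

$$m\big(t^{-1}+t^{-(n+1)}\big)=1\qquad\text{and}\qquad m\sum_{d\ge0}t^{-N_d}=1, \tag{1.2}$$

respectively. Our first result is that, for all $n\ge1$ and $s\ge1$,

$$\underline\rho\le\rho^*(n,s)\le\overline\rho,\qquad \overline\rho-\underline\rho\le2m^{2-N_2}. \tag{1.3}$$

The substantial part is the upper bound. It holds even for small entire perturbations of the identity, and for $n=1$ it is the bound $s+2$. As $n$ grows, memory raises the order by about $m^{1-n}$, and (1.3) determines this gain with an error of about $m^{-n^2/2}$.

Our second result is an exact error law for $n=2$. Suppose that the last $K$ points have errors $r_1,\dots,r_K$, where $r_j\ll r_{j+1}^m$, and that they lie on distinct lines through $x^*$. Then the best possible error of the next point is of exact order $\prod_jr_j^{c_j}$, where the integers $c_j$ are given by a simple sorting rule. For one equation the corresponding product is $\prod_jr_j^m$. For two equations and Newton's data it is

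$$r_1^2\,r_3^2\,r_6^2\,r_{10}\,r_{13}\,r_{16}\,r_{20}^2\cdots. \tag{1.4}$$

Several ideas have earlier sources. Moving the zero without changing the recorded data is the method of [1], and Wronskians are used for a related scalar bound in [3]. Colliding multiple points in the plane, and recording the limit by a staircase, is a technique of algebraic geometry [5, 6]. Perturbing the iterates to keep interpolation well posed is standard in derivative-free optimization [4].

Section 2 describes the method and a basic property of its model. Section 3 proves the error law and the convergence theorem. Section 4 proves the upper bound for all methods, and Section 5 lists numerical values of the orders.

## 2 A Method Based on a Hermite Model and its Property

Let $y_1,\dots,y_K$ be the last $K$ points, with the most recent first. The *data* are the derivatives of orders $0,\dots,s$ at these points. Among the polynomial maps of degree at most $mK$ with the same data as $F$, let $M$ be the one whose coefficients in powers of $x-y_1$ have the least Euclidean norm. The step solves the trust region subproblem

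$$\min\ \|M(y_1+p)\|\quad\text{s.t.}\quad\|p\|\le2\Delta. \tag{2.1}$$

**Algorithm 2.1.**

**Step 0.** Choose $K$, $t>m$ and a periodic sequence of unit vectors $b_k$. If $F(x_0)=0$, stop. Otherwise put $\Delta_K=\|F(x_0)\|^{1/2}$ and $\Delta_k=\Delta_K^{t^{k-K}}$ for all $k\ge1$. Evaluate the data at $x_k=x_0+\Delta_kb_k$ for $k=1,\dots,K$, and set $k=K$.

**Step 1.** Form $M$ from the points $y_j=x_{k+1-j}$, $j=1,\dots,K$.

**Step 2.** Obtain $p_k$ from (2.1) with $\Delta=\Delta_k$.

**Step 3.** Put $x_{k+1}=x_k+p_k+\Delta_{k+1}b_{k+1}$ and evaluate the data there. Increase $k$ by one and return to Step 1.

**Remark.** The last term in Step 3 prescribes the direction of the new error. The algorithm is local. Its purpose is to establish an order, and we make no claim about its arithmetic cost.

**Assumption 2.2.** $F$ has bounded continuous derivatives up to order $mK$ on a ball around the regular zero $x^*$.

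In Sections 2 and 3, constants depend only on $n$, $s$, $K$, this ball, the derivative bounds, $\|J(x^*)^{-1}\|$ and the parameters named in each statement. We write $r_j=\|y_j-x^*\|$. The following lemma is Kergin interpolation with each node repeated $m$ times.

**Lemma 2.3** ([7, 8]). *Under Assumption 2.2, for points $y_j$ in the ball, there is a polynomial map $P$ of degree less than $mK$ with the same data as $F$. Its coefficients in powers of $x-x^*$ are bounded by a constant $C$, and $\|P(x^*)-F(x^*)\|\le C\prod_jr_j^m$.*

**Lemma 2.4.** *Let Assumption 2.2 hold, let $\Delta$ and all $r_j$ be sufficiently small, and let $r_1\le2\Delta$. Then $M$ exists and has bounded coefficients, and every solution $p$ of (2.1) satisfies*

$$\|y_1+p-x^*\|\le C\|M(x^*)\|.$$

*Proof.* The first two assertions follow by comparison with $P$. Since $M'(y_1)=J(y_1)$ and $M''$ is bounded, we have $\|x-x'\|\le C\|M(x)-M(x')\|$ on the trust region. This region contains $x^*$, so $\|M(y_1+p)\|\le\|M(x^*)\|$. The estimate follows. □

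**Lemma 2.5.** *Under the conditions of Lemma 2.4, let $K=n+1$ and $r_1\le\dots\le r_n\le r_{n+1}^m$. Suppose that the unit vectors $u_j=(y_j-y_1)/\|y_j-y_1\|$, $2\le j\le n+1$, have determinant of modulus at least $\sigma>0$. Then*

$$\|M(x^*)\|\le Cr_1^mr_{n+1}^m.$$

*Proof.* Let $g$ be a component of $M-F$. It vanishes to order $m$ at every $y_j$ and has bounded derivatives up to order $2m$.

Consider a derivative of $g$ of order $m$ in the directions $u_2,\dots,u_{n+1}$, in which $u_j$ occurs $a\ge1$ times. Apply only the other $m-a$ differentiations, and restrict the result to the line through $y_1$ and $y_j$. This function vanishes to order $a$ at both points. By the Hermite remainder formula, its $a$-th derivative at $y_1$ is $O(r_j^a)$.

Thus $\partial_{u_{n+1}}^mg(y_1)=O(r_{n+1}^m)$, and every other such derivative is $O(r_n)$. Hence $\|D^mg(y_1)\|\le Cr_{n+1}^m$. Taylor's formula at $y_1$ gives $|g(x^*)|\le Cr_1^m(r_{n+1}^m+r_1)$, which proves the lemma. □

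**Remark.** No model can gain from $K\le n$ points in general position. If the directions of $y_j-x^*$ are uniformly independent and $r_1$ is the smallest error, there is an affine function $\ell$ with bounded coefficients that vanishes at every $y_j$ and has $|\ell(x^*)|=r_1$. Adding a small multiple of $\ell^m$ to a component of $F$ preserves the data and moves the zero by an amount of order $r_1^m$. For $n\ge2$ this applies to the two points used by the fractional model.

## 3 Convergence Analysis

We first treat two equations. The exponents of the error law are defined by the following rule.

Start with the infinite list $h=(0,1,2,\dots)$ and the number $\gamma=0$. At step $j=1,2,\dots$, let $\nu$ be the number of entries of $h$ that are at most $\gamma$, and put

$$c_j=\max\{0,\ m+1-\nu\}. \tag{3.1}$$

Then increase $\gamma$ by $c_j$. Finally *update* the list: add $m,m-1,\dots,1$ to its first $m$ entries, in this order, and sort it again.

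For $m=2$ the first lists are

$$(0,1,2,3,\dots),\quad(2,2,2,3,\dots),\quad(2,3,3,4,4,5,\dots),\quad(3,4,4,4,4,5,\dots),$$

and the rule gives (1.4). For every $m$ it gives $c_1=m$, $c_2=0$ and $c_3=m$.

We also apply the updates to the initial list $(1,1,2,3,\dots)$. For both initial lists, consecutive entries always differ by at most one. Indeed, if this holds before an update, the changed entries become at least $h_m+1\ge h_{m+1}$, and the unchanged entries take every integer value from $h_{m+1}$ on.

A list defines the *capacities* $q_d=\#\{i:h_i\le d\}$, which are nondecreasing in $d$. An *assignment* is a family of sets $A_{j,i}$ of nonnegative integers, called degrees, such that

$$|A_{j,i}|=m+1-i,\qquad 1\le j\le K,\quad 1\le i\le m.$$

It is *admissible* if each degree $d$ lies in at most $q_d$ of the sets, where $q_d$ belongs to the initial list. Let $e_j$ be the sum of all elements of $A_{j,1},\dots,A_{j,m}$. The *weight* of the assignment is $\prod_jr_j^{e_j}$.

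The *greedy* assignment takes

$$A_{j,i}=\{h_i,h_i+1,\dots,h_i+m-i\},$$

where $h$ is the list before step $j$. The capacities left unused after step $j$ are exactly those of the updated list, so this assignment is admissible. Since consecutive entries differ by at most one, $A_{j,1}\supset\dots\supset A_{j,m}$. The first entry of the list grows by at most $m$ in each step, so all greedy degrees are at most $mK$.

**Lemma 3.1.** *Let $0<\theta<1$, $r_{K+1}=1$ and $0<r_j\le\theta r_{j+1}^m$ for $1\le j\le K$. For either initial list, every admissible assignment other than the greedy one has at most $\theta$ times the greedy weight.*

*Proof.* Let $j$ be the first step at which the assignment is not greedy. Let $h$ and $q_d$ be the list and the capacities before this step. Let $a_d$ and $a_d^*$ count the sets of step $j$ that contain $d$, in the given and in the greedy assignment. We claim that

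$$E_d:=\sum_{e\le d}(a_e^*-a_e)\ge0\quad\text{for all }d. \tag{3.2}$$

Suppose that exactly $k$ greedy sets of step $j$ have an element above $d$. If $k=0$, the claim is clear. If $k=m$, then $h_m>d$, and the greedy sets fill all capacities up to $d$.

Otherwise put $e=d+1-(m-k)$. The inequalities $h_k+m-k>d\ge h_{k+1}+m-k-1$ give $h_k=h_{k+1}=e$. The greedy sets therefore fill all capacities below $e$. Moreover, the $i$-th set has $\min\{m+1-i,m-k\}$ elements in $[e,d]$, which is the largest possible number. This proves (3.2).

The number $E=\sum_dE_d$ is the excess of $e_j$ over its greedy value. If $E=0$, then $a=a^*$. In that case the set of size $m$ must be the whole support of $a^*$, and after removing it the same argument applies to the next set. Step $j$ would then be greedy. Hence $E\ge1$.

Replace the sets of step $j$ by the greedy ones. This multiplies the weight by $r_j^{-E}$, but the later sets may now exceed the remaining capacities $q'_d$. Let $n_d$ be the number of later sets containing $d$, and put

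$$B_d=\sum_{e\le d}(n_e-q'_e),\qquad \Phi=\sum_d\max\{B_d,0\}.$$

Initially $B_d\le E_d$, so $\Phi\le E$. As long as some degree is overfull, let $e$ be the smallest such degree and make one of two moves.

(a) Suppose that $n_d<q'_d$ for some $d<e$. Then $n_d<q'_d\le q'_e<n_e$, so some later set contains $e$ but not $d$. Replace $e$ by $d$ in that set. The weight increases. The number $\Phi$ is unchanged, because $B_d,\dots,B_{e-1}$ were negative.

(b) Otherwise $B_e>0$. A later set containing $e$ has at most $m$ elements, so it misses one of $e+1,\dots,e+m$. Replace $e$ by that degree. Then $\Phi$ decreases by at least one, and the weight is multiplied by at least $r_{j+1}^m$.

There are at most $E$ moves of type (b), and each move of type (a) lowers the total degree. The process therefore ends with an admissible assignment that is greedy through step $j$. In total the weight has been multiplied by at least $(r_{j+1}^m/r_j)^E\ge1/\theta$. Repeating the argument for later steps proves the lemma. □

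We now state the error law.

**Theorem 3.2.** *Let $n=2$, and fix $s\ge1$, $K\ge1$ and $\sigma>0$. Write $y_j=x^*+r_jv_j$ with unit vectors $v_j$, and put $r_{K+1}=1$. Suppose that*

$$|\det(v_i,v_j)|\ge\sigma\quad(i\ne j),\qquad 0<r_j\le\theta r_{j+1}^m\quad(1\le j\le K),$$

*where $\theta$ is sufficiently small. Put $R=\prod_{j=1}^Kr_j^{c_j}$.*

*(i) Under the conditions of Lemma 2.4, the step (2.1) satisfies $\|y_1+p-x^*\|\le CR$.*

*(ii) For every sufficiently small $\eta>0$, there is a polynomial map of degree at most $mK$ with the same data as $x-x^*$, whose coefficients in powers of $x-x^*$ differ from those of $x-x^*$ by at most $\eta$. Its zero near $x^*$ is at a distance between $\eta R/C$ and $C\eta R$ from $x^*$. Hence every rule that uses only the data has error at least $\eta R/(2C)$ on one of these two systems.*

*Proof.* Take $x^*=0$. Give the scalar polynomials of degree at most $mK$ the Euclidean norm of their coefficients. Let $U$ be the maximum of $|g(0)|$ over the polynomials $g$ of norm at most one whose data vanish. We show that

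$$R/C\le U\le CR. \tag{3.3}$$

Let $w_j$ be a unit vector orthogonal to $v_j$. If $g_d$ is the homogeneous part of $g$ of degree $d$, put

$$\lambda_{j,i,d}(g)=\partial_{w_j}^{\,i-1}g_d(v_j).$$

Differentiating $l$ times along $v_j$ multiplies $r_j^d\lambda_{j,i,d}$ by a polynomial in $d$ of exact degree $l$, apart from a power of $r_j$ that does not depend on $d$. The data at $y_j$ therefore span the same space as the functionals

$$\sum_dd^{\,l}\,r_j^d\,\lambda_{j,i,d},\qquad1\le i\le m,\quad0\le l\le m-i.$$

Let $\Omega$ be the exterior product of all these functionals, for $j=1,\dots,K$. Expanding it gives

$$\Omega=\sum\ \pm\prod_{j,i}V(A_{j,i})\ \prod_jr_j^{e_j}\ \bigwedge_{j,i}\ \bigwedge_{d\in A_{j,i}}\lambda_{j,i,d}. \tag{3.4}$$

The sum is over assignments with degrees at most $mK$, and $V(A)\ne0$ is the Vandermonde determinant of the set $A$.

Binary forms of degree $d$ form a space of dimension $d+1$. A term of (3.4) therefore vanishes unless it is admissible for the list $(0,1,2,\dots)$. If $\delta$ denotes evaluation at $0$, a term of $\delta\wedge\Omega$ vanishes unless it is admissible for the list $(1,1,2,\dots)$.

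In both cases the greedy term is nonzero. Since the greedy sets are nested, the functionals from $y_j$ in degree $d$ are $\lambda_{j,1,d},\dots,\lambda_{j,a,d}$ for some $a\ge0$. Together they are at most $d+1$ Hermite conditions at distinct points of the projective line, so they are independent. By compactness, the norm of their exterior product is bounded below in terms of $\sigma$.

By Lemma 3.1, for small $\theta$ the norms $\|\Omega\|$ and $\|\delta\wedge\Omega\|$ are comparable to the two greedy weights. Also, $U$ is the distance from $\delta$ to the span of the data, so

$$U=\|\delta\wedge\Omega\|/\|\Omega\|.$$

It remains to compare the two weights. Before each step, the second list is obtained from the first by raising its last entry equal to $\gamma$ by one. This is true initially. If it is true before step $j$, that entry has position $\nu$, so the two values of $e_j$ differ by $\max\{0,m+1-\nu\}=c_j$. The update adds $c_j$ to this entry in both lists, so the relation persists. The ratio of the weights is therefore $R$, and (3.3) follows.

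For (i), take $P$ from Lemma 2.3. Each component of $M-P$ has bounded norm and vanishing data. Since $c_j\le m$,

$$\|M(0)\|\le CU+C\prod_jr_j^m\le CR.$$

Lemma 2.4 now applies.

For (ii), let $g$ attain $U$ and take the map $x+\eta g(x)(1,0)^T$. For small $\eta$, the perturbation has Lipschitz constant at most $1/2$ on the unit ball. The map then has one zero in that ball, and the norm of this zero lies between $2\eta U/3$ and $2\eta U$. □

**Remark.** Theorem 3.2 gives the exact maximal order for points in general position. Say that a rule with memory $K$ *sustains* the order $t>m$ if its error is $O(r_1^t)$ whenever $r_j\asymp r_1^{t^{1-j}}$ and the directions are uniformly nonparallel. The bound is required to be uniform over the analytic systems near a given one. Such a rule exists if and only if

$$\sum_{j=1}^Kc_jt^{-j}\ge1. \tag{3.5}$$

For sufficiency, use (i) with $2\Delta=\|F(y_1)\|^{1/2}$. For necessity, use (ii), noting that the zero moves by only $o(r_1)$.

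Let $\rho_K$ be the value of $t$ that gives equality in (3.5), and let $\rho_\infty=\lim_K\rho_K$. Each step uses some capacity in degree $h_1$, so $h_1\to\infty$. Since $\gamma\ge h_1$, infinitely many $c_j$ are positive. Hence $\rho_K<\rho_\infty$ for every finite $K$.

**Theorem 3.6.** *Let Assumption 2.2 hold, together with one of the following conditions.*

*(a) $K=n+1$, $m<t<\underline\rho$, and $b_k$ runs cyclically through the coordinate vectors.*

*(b) $n=2$, $m<t<\rho_K$, and $b_k$ runs cyclically through $K$ pairwise nonparallel unit vectors.*

*If $x_0\ne x^*$ is sufficiently close to $x^*$, then Algorithm 2.1 satisfies*

$$\Delta_k/2\le\|x_k-x^*\|\le2\Delta_k\qquad(k\ge1).$$

*In particular it converges with Q-order $t$. Consequently $\rho^*(n,s)\ge\underline\rho$ and $\rho^*(2,s)\ge\rho_\infty$.*

*Proof.* Fix a small $\tau\in(0,1/2)$. We prove by induction that

$$\|x_k-x^*-\Delta_kb_k\|\le\tau\Delta_k. \tag{3.6}$$

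For $k\le K$, this follows from $\|x_0-x^*\|\le C\Delta_K^2$.

Suppose that (3.6) holds up to $k$. Since $t>m$ and $\Delta_1$ is small, the last $K$ points satisfy the conditions of Lemma 2.5 in case (a), and those of Theorem 3.2 in case (b). Using Lemma 2.4 and $\Delta_{k+1-j}=\Delta_{k+1}^{t^{-j}}$, we obtain

$$\|x_k+p_k-x^*\|\le C\Delta_{k+1}^{\beta}.$$

Here $\beta=m(t^{-1}+t^{-(n+1)})$ in case (a), and $\beta=\sum_{j\le K}c_jt^{-j}$ in case (b). In both cases $\beta>1$. The right side is therefore at most $\tau\Delta_{k+1}$ when $x_0$ is close enough to $x^*$, and this proves (3.6) for $k+1$.

By Cauchy's estimates, the constants are uniform over analytic systems near a given one. The bounds on $\rho^*$ follow. □

## 4 The Order Barrier for Arbitrary Methods

An arbitrary method may place its points in special position, or deliberately far from its best estimate of the zero. Theorem 3.2 does not cover such methods. We now construct a system on which all of these choices are limited by $\overline\rho$.

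Fix an integer $T\ge2$. For a real polynomial $f=\sum f_\alpha y^\alpha$, put

$$|f|_T=\sum_\alpha|f_\alpha|T^{|\alpha|}.$$

For a map, sum over its components. This norm is submultiplicative. Write $f[\alpha;z]=\partial^\alpha f(z)/\alpha!$. Then

$$\sum_\alpha|f[\alpha;z]|\le|f|_T\qquad(\|z\|\le1). \tag{4.1}$$

In particular, a polynomial of norm at most one is 1-Lipschitz on the unit ball.

A finite set $S$ of multi-indices is *graded* if, with each $\alpha$, it contains all multi-indices of smaller degree. The least degree of a multi-index outside a graded set of size $a$ is

$$d_a=\#\{d\ge0:N_d\le a\}.$$

For an ideal $\mathcal I$ of polynomials, define

$$G_a(\mathcal I,z)=\sup\big|\det\big(f_l[\alpha;z]\big)_{\alpha\in S,\ 1\le l\le a}\big|.$$

The supremum is over graded sets $S$ of size $a$ and over $f_l\in\mathcal I$ with $|f_l|_T\le1$. We call these determinants *graded minors*.

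**Lemma 4.1.** *For every integer $q\ge0$ and every $\delta>0$ there is $\theta>0$, depending also on $n$, with the following property. Let $\Phi$ be smooth on the ball $B(z,r)$ and let $\mu>0$. Suppose that $r^{|\alpha|}|\Phi[\alpha;z]|\ge\mu$ for some $|\alpha|\le q$, and that $r^{q+1}|\Phi[\alpha;y]|\le\theta\mu$ on the ball for all $|\alpha|=q+1$. Then $|\Phi|\ge\theta\mu$ outside a subset of the ball of relative measure at most $\delta$.*

*Proof.* Rescale so that $r=1$. The Taylor polynomial of degree $q$ has a coefficient of modulus at least $\mu$, and it differs from $\Phi$ by at most $C\theta\mu$. The polynomials $Q$ of degree at most $q$ whose largest coefficient has modulus one form a compact set, and each vanishes only on a null set. Hence the measure of $\{|Q|\le(C+1)\theta\}$ in the ball tends to zero with $\theta$, uniformly in $Q$. □

The next lemma bounds the effect of one more evaluation, wherever it is made.

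**Lemma 4.2.** *There are $c,\varepsilon>0$, depending only on $n$ and $T$, with the following property. Let*

$$\|z\|\le1/2,\qquad u=G_1(\mathcal I,z)>0,\qquad0<r\le\varepsilon u^2.$$

*Let $x\in R^n$ be arbitrary, and put $\mathcal I'=\{f\in\mathcal I:f(x)=0\}$. Then some $z'\in B(z,r)$ satisfies $\|z'-x\|\ge r/4$ and*

$$G_a(\mathcal I',z')\ge c\,r^{d_a}\,G_{a+1}(\mathcal I,z)/u>0,\qquad1\le a\le T. \tag{4.2}$$

*Proof.* In this proof $c$ and $C$ depend only on $n$ and $T$. "Most $z'$" means all points of $B(z,r)$ outside a set of relative measure $1/(8T)$.

We have $u\le1$. Choose $g\in\mathcal I$ with $|g|_T\le1$ and $g(z)\ge u/2$. The polynomials $g(y)(y-z)^\alpha$ give a triangular minor, so

$$G_a(\mathcal I,z)\ge cu^a,\qquad a\le T+1. \tag{4.3}$$

Regard a graded minor $D$ of polynomials of norm at most two as a function of the point. By (4.1), its derivatives of order $T+3$ are bounded. For small $\varepsilon$, Lemma 4.1 with $q=T+2$ therefore gives

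$$|D(z)|+r\|\nabla D(z)\|\ge\mu\ge cr^{T+2}\quad\Longrightarrow\quad|D(z')|\ge c\mu\ \text{ for most }z'. \tag{4.4}$$

Fix $a$, and write $d=d_a$ and $G=G_{a+1}(\mathcal I,z)$. By (4.3), $G\ge cr^{T+1}$. Choose $f_0,\dots,f_a\in\mathcal I$, of norm at most one, with a graded minor of modulus at least $G/2$ at $z$.

*Case 1: $d=1$.* After renumbering the coordinates, the rows of the minor are $f,\partial_1f,\dots,\partial_af$. Order the polynomials so that $|f_0(x)|$ is largest. By subtracting multiples of $f_0$, we may assume that $f_1,\dots,f_a$ lie in $\mathcal I'$ and have norm at most two.

For these $a$ polynomials, let $W=\det(\partial_kf_l)_{1\le k,l\le a}$. Let $D_k$ be their graded minor with the rows $f$ and $\partial_if$, $1\le i\le a$, $i\ne k$. Expansion along the column of $f_0$ gives

$$G/2\le u|W(z)|+\sum_k|D_k(z)|.$$

Moreover,

$$\sum_k(-1)^{k-1}\partial_kD_k=aW,$$

because the terms with second derivatives cancel in pairs. Hence, for some $k$, either $|D_k(z)|\ge cG$ or $|\partial_kD_k(z)|\ge cG/u$. Since $r\le u$, we can apply (4.4) with $\mu=crG/u$. This proves (4.2) for most $z'$.

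*Case 2: $d\ge2$.* Write the row set as $S\cup\{\beta\}$, where $S$ is graded of size $a$ and $|\beta|=d$. Order the polynomials so that the $S$-minor $D$ of $f_1,\dots,f_a$ has the largest modulus at $z$ among all choices of $a$ of them. By Cramer's rule, some $f=f_0-\sum_{l\ge1}\lambda_lf_l$ with $|\lambda_l|\le1$ satisfies

$$f[\alpha;z]=0\quad(\alpha\in S),\qquad b\,|D(z)|\ge G/2,\qquad b:=|f[\beta;z]|\le C. \tag{4.5}$$

In particular $|D(z)|\ge cG$. By (4.4), $|D(z')|\ge c|D(z)|$ for most $z'$.

Put $\omega=\max_{1\le l\le a}|f_l(x)|$, and suppose that this maximum is attained at $l=1$. If $\omega=0$, then $f_1,\dots,f_a\in\mathcal I'$ and (4.2) follows. Otherwise it suffices to find, for most $z'$, a polynomial $\phi\in\mathcal I$ with

$$|\phi|_T\le C,\qquad\phi[\alpha;z']=0\quad(\alpha\in S),\qquad|\phi(x)|\ge c\,\omega\,r^db/u. \tag{4.6}$$

To see this, take whichever of $\phi,f_1,\dots,f_a$ has the largest modulus at $x$. Subtract multiples of it from the other $a$ polynomials so that they vanish at $x$. The resulting polynomials have bounded norm, and their $S$-minor at $z'$ has modulus

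$$\min\{1,|\phi(x)|/\omega\}\,|D(z')|\ge c\,r^db\,|D(z)|/u\ge c\,r^dG/u.$$

We construct $\phi$ in two ways, according to the distance from $x$ to $z$. The constant $\kappa\in(0,1/16)$ will be fixed in the second construction.

Suppose first that $\|x-z\|\ge\kappa u$. Put

$$\phi=f_1\ell^{\,d+1},\qquad\ell(y)=\frac{(y-z')^T(x-z')}{\|x-z'\|}.$$

The first two conditions in (4.6) hold, and $|\phi(x)|\ge\omega(\kappa u/2)^{d+1}$ for small $\varepsilon$. Since $d\ge2$ and $r\le u^2$, we have $u^{d+1}\ge u^{2d-1}\ge r^d/u$. This gives the third condition.

Suppose next that $\|x-z\|<\kappa u$, so that $\omega\le2u$. If $b<u/2$, replace $f$ by $g(y)(y-z)^\beta$. Then replace $\beta$ by the index of the largest Taylor coefficient of $f$ of degree $d$ at $z$. These changes preserve (4.5) and give $b\ge u/2$.

Put $\varrho=u/4$. On the complex polydisc of radius $\varrho$ around $z$, (4.1) gives $|g|\ge g(z)/2$ and

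$$|f|\le Cb\varrho^d+C\varrho^{d+1}\le Cb\varrho^d.$$

Hence the function

$$\psi(\xi)=\frac{g(z)}{b\varrho^d}\,\frac{f(z+\varrho\xi)}{g(z+\varrho\xi)}$$

is holomorphic and bounded by $C$ on the unit polydisc. It satisfies $\psi[\alpha;0]=0$ for $\alpha\in S$, and $|\psi[\beta;0]|=1$. Define

$$\Psi(\xi,\zeta)=\psi(\xi)-\sum_{\alpha\in S}\psi[\alpha;\zeta](\xi-\zeta)^\alpha.$$

Near $\zeta=0$ we have $\Psi(0,\zeta)=\sum_{\alpha\notin S}\psi[\alpha;\zeta](-\zeta)^\alpha$. The coefficient of $\zeta^\beta$ in this function has modulus one. By Cauchy's estimates, we can fix $\kappa$ so that the same coefficient of $\Psi(\xi,\cdot)$ has modulus at least $1/2$ whenever $\|\xi\|\le4\kappa$.

Take $\xi=(x-z)/\varrho$ and $\zeta=(z'-z)/\varrho$. Apply Lemma 4.1 with $q=d$ on the ball of radius $r/\varrho\le4\varepsilon$. It gives $|\Psi(\xi,\zeta)|\ge c(r/\varrho)^d$ for most $z'$. Now put

$$\phi(y)=f(y)-g(y)\sum_{\alpha\in S}(f/g)[\alpha;z']\,(y-z')^\alpha.$$

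This polynomial lies in $\mathcal I$. Since $S$ is graded, $\phi[\alpha;z']=0$ for $\alpha\in S$. Its value at $x$ satisfies

$$|\phi(x)|=\frac{|g(x)|}{g(z)}\,b\varrho^d\,|\Psi(\xi,\zeta)|\ge c\,br^d\ge c\,\omega r^db/u.$$

Finally, $|\psi[\alpha;\zeta]|\le Cr/\varrho$ for $\alpha\in S$, so that

$$|(f/g)[\alpha;z']|\le Cr/u^2\le C.$$

Thus $|\phi|_T\le C$, and (4.6) is proved.

Each value of $a$ has excluded at most two sets of relative measure $1/(8T)$. The ball $B(x,r/4)$ excludes relative measure at most $1/4$. A suitable $z'$ therefore exists. □

**Theorem 4.3.** *Let $n\ge1$ and $s\ge1$. For every $s$-method, every $x_0\in R^n$ and every $\eta\in(0,1/2]$, there is an entire map $F$, real on $R^n$, with $|F-\mathrm{id}|_2\le\eta$ and the following properties. It has exactly one zero $x^*$ in the real unit ball, this zero is regular, and for every $t>\overline\rho$,*

$$\|x_k-x^*\|\ge\exp(-t^k)\quad\text{for all sufficiently large }k.$$

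*In particular, $\rho^*(n,s)\le\overline\rho$.*

*Proof.* We construct polynomial maps $F_j$ with zeros $z_j$, starting from $F_0=\mathrm{id}$ and $z_0=0$. The point $x_j$ is the one that the method chooses from the data of $F_j$ at $x_0,\dots,x_{j-1}$. We also construct radii $r_j\le1/4$ such that

$$\|z_{j+1}-z_j\|\le r_j,\qquad\|z_{j+1}-x_j\|\ge r_j/4,\qquad r_{j+1}\le r_j/32. \tag{4.7}$$

These conditions imply $\|z_l\|\le1/2$, and $\|z_l-x_j\|\ge r_j/5$ for all $l>j$. Write

$$L_j=-\log r_j,\qquad\Sigma_k=\sum_{j<k}L_j.$$

The steps are grouped into blocks. Consider a block of length $T\ge2$ that begins at $k$.

For each $j<k$, take an affine function of norm at most one that vanishes at $x_j$ and has its gradient along $z_k-x_j$. It can be chosen with value at least $c\min\{1,\|z_k-x_j\|\}$ at $z_k$, where $c$ depends only on $n$ and $T$. The product $w$ of these functions vanishes at $x_0,\dots,x_{k-1}$ and satisfies

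$$|w|_T\le1,\qquad|w(z_k)|\ge(c/5)^ke^{-\Sigma_k}.$$

Put $\Lambda=m\Sigma_k+(k+1)C_T$, where $C_T$ is a sufficiently large constant depending only on $n$, $m$, $T$ and $\eta$.

For $k\le j<k+T$, let $\mathcal I_j$ be the ideal of polynomials that vanish at $x_k,\dots,x_{j-1}$. Put

$$u_j=G_1(\mathcal I_j,z_j),\qquad r_j=2^{-(m+5)(j-k)}e^{-\Lambda}u_j^m.$$

Since $m\ge2$, Lemma 4.2 applies with $x=x_j$, and it gives $z_{j+1}$. Within the block, $u_{j+1}\le u_j+r_j\le2u_j$. Together with the choice of $\Lambda$, this yields (4.7).

Choose $g_j\in\mathcal I_j$ with $|g_j|_T\le1$ and $|g_j(z_j)|\ge u_j/2$. Define

$$F_{j+1}=F_j-\left(\frac{w\,g_j}{w(z_{j+1})\,g_j(z_{j+1})}\right)^mF_j(z_{j+1}).$$

Then $F_{j+1}(z_{j+1})=0$, and the data at $x_0,\dots,x_{j-1}$ are unchanged. We have $|g_j(z_{j+1})|\ge u_j/4$ and $|w(z_{j+1})|\ge|w(z_k)|/2$. By induction $|F_j-\mathrm{id}|_2\le\eta$, so $\|F_j(z_{j+1})\|\le2r_j$. For large $C_T$ it follows that

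$$|F_{j+1}-F_j|_T\le2\sqrt n\,r_j\left(\frac8{u_j|w(z_k)|}\right)^m\le\eta\,2^{-j-1}. \tag{4.8}$$

We next estimate the radii in the block. For $0\le i<T$, apply (4.2) repeatedly, starting from $G_1(\mathcal I_{k+i},z_{k+i})$. At the beginning of the block $u_k=1$, so (4.3) gives $G_{i+1}(\mathcal I_k,z_k)\ge c$. We obtain

$$\prod_{l=0}^iu_{k+l}\ge c'\prod_{a=1}^ir_{k+i-a}^{\,d_a}, \tag{4.9}$$

where $c'>0$ depends only on $n$ and $T$.

Put $P_i=L_k+\dots+L_{k+i}$, with $P_i=0$ for $i<0$. By the definition of $d_a$,

$$\sum_{a=1}^id_aL_{k+i-a}=\sum_{d\ge0}P_{i-N_d}.$$

Take logarithms in (4.9) and use the definition of $r_j$. For large $C_T$ this gives

$$P_i\le(i+2)\Lambda+m\sum_{d\ge0}P_{i-N_d}.$$

Since $m\sum_d\overline\rho^{\,-N_d}=1$ and $\overline\rho>2$, induction yields

$$P_i\,\overline\rho^{\,-i}\le\Lambda\sum_{l=0}^i(l+2)\overline\rho^{\,-l}\le6\Lambda. \tag{4.10}$$

The factor $6$ does not depend on $T$.

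Begin with $T=2$. Before each new block, increase $T$ by one if $\Sigma_k\ge(k+1)C_{T+1}$. By (4.7), the ratio $\Sigma_k/(k+1)$ increases to infinity. Hence $T\to\infty$, and after the first increase we always have $\Lambda\le(m+1)\Sigma_k$. In every later block, (4.10) gives

$$\Sigma_{k+i+1}\le(6m+7)\,\overline\rho^{\,i}\,\Sigma_k,\qquad0\le i<T.$$

The number of blocks before step $k$ is $o(k)$. Therefore $\limsup_k\Sigma_k^{1/k}\le\overline\rho$.

By (4.8) and $T\to\infty$, the maps $F_j$ converge to an entire map $F$ with $|F-\mathrm{id}|_2\le\eta$. On the unit ball $\|F'-I\|\le1/2$, so $x^*=\lim z_j$ is its only zero there and is regular. The data of $F$ at $x_0,\dots,x_{j-1}$ equal those of $F_j$. The method therefore generates the points $x_j$ when it is applied to $F$. Finally,

$$\|x_j-x^*\|\ge r_j/5\ge e^{-\Sigma_{j+1}}/5,$$

which proves the theorem. □

**Corollary 4.4.** *The inequalities (1.3) hold for all $n\ge1$ and $s\ge1$. For $n=2$ we also have $\rho_\infty\le\rho^*(2,s)\le\overline\rho$.*

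*Proof.* In view of Theorems 3.6 and 4.3, only the gap remains to be estimated. By (1.2),

$$1-m\sum_{d\ge2}\overline\rho^{\,-N_d}=m\big(\overline\rho^{\,-1}+\overline\rho^{\,-(n+1)}\big)\le\underline\rho/\overline\rho.$$

Since $\overline\rho>m\ge2$, it follows that $\overline\rho-\underline\rho\le2m\overline\rho^{\,1-N_2}\le2m^{2-N_2}$. □

## 5 Numerical Values of the Orders

The tables give the orders for Newton's data, $s=1$, rounded to five decimals. They are roots of the equations (1.2) and (3.5), not results of experiments.

| Memory $K$ | 1–2 | 3–5 | 6–9 | 10–12 | $K\to\infty$ |
|---|---|---|---|---|---|
| $\rho_K$ | 2 | 2.35930 | 2.37946 | 2.37976 | 2.37979 |

Table 5.1: Exact maximal orders for two equations and points in general position

| $n$ | Approached by Algorithm 2.1 | Bound $\overline\rho$ for all methods |
|---|---|---|
| 2 | 2.37979 | 2.38007 |
| 3 | 2.19033 | 2.19169 |
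| 4 | 2.10237 | 2.10242 |
| 5 | 2.05462 | 2.05462 |

Table 5.2: Lower and upper bounds for $\rho^*(n,1)$

The tables show that old data raise the order of Newton's method in each of these dimensions, and that the gain falls quickly with $n$. For $n=5$ the two bounds differ by about $10^{-6}$.

We have not closed the remaining gap. For two equations, an order above $\rho_\infty$ would have to come from points outside the setting of Theorem 3.2, and Theorem 4.3 limits any such gain for $s=1$ to less than $3\cdot10^{-4}$. Whether a gain is possible, and what the exact error law is for $n\ge3$, remain open.
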